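# The Complexity of Maximizing Clicks in the User Browsing Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A mobile recommender displays a list that the user scrolls through, and every click makes her more likely to look at the next few items. The User Browsing Model (UBM) describes this effect. The existing bandit guarantee for the UBM concerns the probability of at least one click, which does not depend on the effect and is maximized by sorting. We study the expected total number of clicks on a list of length $K$, under the usual monotonicity assumptions, and obtain three results. First, sorting earns a $1/K$ fraction of the optimum, and no polynomial-time algorithm does much better: under the Exponential Time Hypothesis, for every $\varepsilon>0$, a $K^{-(1-\varepsilon)}$ fraction cannot be guaranteed in time $K^{o(\log K/\log\log K)}$. Second, a $1-\varepsilon$ fraction can be guaranteed in time $K^{O(\log^4K/\varepsilon)}$. Third, the same separation holds for contextual bandits. A quasi-polynomial learner approaches a $1-\varepsilon$ fraction of the optimal clicks at rate $T^{-1/2}$, while no polynomial-time learner approaches any constant fraction at a polynomial rate, unless the randomized version of the hypothesis fails.

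## 1 Introduction

On a small screen, a user sees only a few recommended items at a time, and how far she scrolls depends on what she has found so far. A click renews her attention, whereas a long run of unattractive items exhausts it. The User Browsing Model [6] expresses this by letting the probability of examining a position depend on the position of the previous click. An attractive item therefore has two uses: it collects a click, and it carries the user further down the list.

He et al. [9] brought this model into contextual bandits. Their algorithm UBM-LinUCB estimates the attractiveness of each item and sorts by an upper confidence bound. They evaluate it on two metrics, the probability of at least one click ($CTR_{set}$) and the expected number of clicks ($CTR_{sum}$). Their theory covers only the first. That metric is settled at the first click, so the renewal of attention plays no part in it. For the second metric, it can pay to hold good items back and place them where the user is about to leave.

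This paper asks how well the second metric can be optimized. There are two difficulties. A hardness proof has little to work with, since an item is a single number and the examination probabilities are monotone in both arguments. An algorithm, on the other hand, must keep track of the unused items and of a distribution over $K$ possible last clicks, and its rounding errors can compound along the list.

We make three contributions. First, we prove that, under the Exponential Time Hypothesis (ETH), the approximation ratio $K$ of sorting cannot be improved to $K^{1-\varepsilon}$ in polynomial time, even with only three kinds of items. Second, we give a deterministic quasi-polynomial approximation scheme. Thus quasi-polynomial time is both necessary and sufficient for every ratio between $1+\varepsilon$ and $K^{1-\varepsilon}$. Third, we transfer both results to the bandit problem.

## 2 Related Work

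Ranking bandits have been studied in the cascade model [13], the dependent click model [11] and the position-based model [14], and recently with an observed browsing depth that is independent of the list [17]. In these models the best list is found by sorting once the parameters are known. The general model of TopRank [15] assumes that sorting is optimal, and He et al. [9] prove that it is optimal for $CTR_{set}$ in the UBM.

Harder ranking problems appear in advertising. Kempe and Mahdian [12] give a constant-factor algorithm and a quasi-polynomial scheme for a cascade model with position multipliers, in which a user who stops examining never resumes. Polynomial-factor hardness is known when each pair of ads has its own interaction [7], and when slots interact through a distance function [2]. Those reductions write a graph into the pairwise interactions, a freedom that the monotone UBM does not offer. A user who quits after a fixed number of consecutive misses corresponds to the consecutive-$k$-out-of-$n$ system of reliability theory [4].

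We borrow three ideas. Rounding the ordered states of a monotone branching program is due to Meka and Zuckerman [16] and Gopalan, Klivans and Meka [8]. Their widths are polynomial in the length, while we need a polylogarithmic width. Compressing along dyadic intervals is the merge-and-reduce method, which goes back to [3]. Packing many constraints into the digits of a few knapsack constraints is standard and is developed in [5].

To our knowledge, no hardness result was known for total clicks in the UBM, and no guarantee beyond the factor $K$ that follows from sorting.

## 3 Problem Statement and Formulation

There are $K\ge2$ positions and $m\ge K$ items. Item $a$ has attractiveness $\gamma(a)\in[0,1]$. For $0\le j<k\le K$, the weight $w_{k,j}\in[0,1]$ is the probability of examining position $k$ when the last click was at $j$, where $j=0$ means no click. A list $S=(a_1,\dots,a_K)$ of distinct items defines the vector $\gamma$ with $\gamma_k=\gamma(a_k)$.

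Let $U_1,\dots,U_K$ be independent and uniform on $(0,1)$. The user starts in *state* $J_0=0$. She clicks position $k$ if
$$U_k\le w_{k,J_{k-1}}\gamma_k .$$
In that case $J_k=k$, and otherwise $J_k=J_{k-1}$. We write $V(S)$ or $V(\gamma)$ for the expected number of clicks, and $\mathrm{OPT}=\max_SV(S)$. Inputs are rational, so $V(S)$ can be computed exactly in polynomial time by propagating the law of $J_k$.

We use the two assumptions of [9]:

- **(A1)** $w_{k,j}$ is nonincreasing in $k$.
- **(A2)** $w_{k,j}$ is nondecreasing in $j$.

Our lower bound holds under both. Our algorithm needs only (A2).

In the contextual bandit problem, the weights are known, as in [9]. In each round $t\le T$, the learner receives candidates with features $x_a\in\mathbb R^d$, $\|x_a\|_2\le1$. Their attractiveness is $\gamma(a)=x_a^\top\theta^*\in[0,1]$, for an unknown $\theta^*$ with $\|\theta^*\|_2^2\le\beta$. The learner displays $S_t$ and observes the clicks. Its regret against a fraction $c$ of the optimum is
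$$R_c(T)=\mathbb E\sum_{t=1}^T\big[c\,\mathrm{OPT}_t-V(S_t)\big].$$

By the sparsification lemma [10], ETH implies that 3-SAT with $n_0$ variables and $m_0$ clauses has no $2^{o(n_0+m_0)}$-time algorithm. Randomized ETH implies the same for bounded-error algorithms.

## 4 Planning with the User Browsing Model

Our algorithm, UBM-Plan, is a dynamic program that fills the list from the top. It keeps its state small in two ways. It rounds the items to a few *types*, so that it only has to count how many of each type have been used. It also replaces the user by one who remembers her last click imprecisely.

A *forgetting rule* is a sequence of maps $\phi_t:\{0,\dots,t\}\to\{0,\dots,t\}$ with $\phi_t(j)\le j$. The map $\phi_t$ is applied to the state after position $t$. The *width* of the rule is the largest number of values that the state can take just after one of these maps.

Let $g=\max_a\gamma(a)$ and $v=g\max_kw_{k,0}$. For $\varepsilon\in(0,1)$, put
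$$\Lambda=1+\lceil\log_2K\rceil,\qquad \delta=\frac{\varepsilon}{16\Lambda^2},\qquad \kappa=\frac{\varepsilon g}{8K^3},\qquad \eta=\frac1{\lceil 8K^3/\varepsilon\rceil},$$
$$W=1+\Lambda\Big(3+\frac2\delta\big\lceil\log_2(K/\delta)\big\rceil\Big).$$

**Algorithm 1 (UBM-Plan).**

1. Keep the $K$ most attractive items. If $v=0$, return any order. If $\varepsilon<1/K$, return the best of all $K!$ orders.
2. Replace every attractiveness below $\kappa$ by $0$, and every one above $1-\kappa$ by $1-\kappa$.
3. Round the odds $\gamma/(1-\gamma)$ of each nonzero value down to the form $\kappa(1+\delta)^i$ with $i\in\mathbb N$. Items with equal rounded values form a type.
4. Build a layered graph with nodes $(t,\mathbf n,\nu)$. Here $\mathbf n$ counts the items of each type used in the first $t$ positions, and $\nu$ is a nonnegative vector on $\{0,\dots,t\}$ with at most $W$ nonzero entries. Start from $t=0$, $\mathbf n=0$, $\nu(0)=1$. An arc is formed as follows.
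   - Choose an available type, of rounded attractiveness $\gamma$, and update $\mathbf n$. The reward of the arc is $\gamma\sum_j\nu(j)w_{t+1,j}$.
   - Multiply each $\nu(j)$ by $1-\gamma w_{t+1,j}$, and set $\nu(t+1)$ equal to the reward.
   - For each $j$ in the support, choose $\phi(j)\le j$ and move the mass at $j$ to $\phi(j)$.
   - Round $\nu(0)$ down to a multiple of $\eta$, and the other entries down to multiples of $\eta v$. Keep the arc if at most $W$ entries are nonzero.
5. Return a list given by a path of maximum total reward to layer $K$.

For the bandit problem we keep the estimator of UBM-LinUCB and replace its sorting step. Let $y_{k,t}=w_{k,J_{k-1}}x_{a_k}$ be the weighted feature at position $k$ in round $t$, and let $r_{k,t}$ be the click indicator. Put
$$A_t=KI+\sum_{t'\le t}\sum_ky_{k,t'}y_{k,t'}^\top,\qquad \theta_t=A_t^{-1}\sum_{t'\le t}\sum_k r_{k,t'}y_{k,t'},$$
$$\alpha=\sqrt{d\ln(1+T/d)+2\ln(KT)}+\sqrt{K\beta}.$$
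In round $t$, **UBM-PlanUCB** runs Algorithm 1 on the values $x_a^\top\theta_{t-1}+\alpha\|x_a\|_{A_{t-1}^{-1}}$, clipped to $[0,1]$.

## 5 Theoretical Analysis

The main results are Theorems 1 and 2. This section states them with their supporting lemmas and outlines the arguments. The Supplement contains the complete proofs.

We start with a coupling.

**Lemma 1.** *Assume (A2) and fix $U_1,\dots,U_K$. If we lower entries of $\gamma$, or lower the state at any times, then no later state increases and no new click appears. Moreover, for $\gamma'\le\gamma$,*
$$0\le V(\gamma)-V(\gamma')\le K\sum_k\mathbb E_{\gamma'}[w_{k,J_{k-1}}]\,(\gamma_k-\gamma'_k).$$

Hence some optimal list uses the $K$ most attractive items, and only their order is in question.

**Lemma 2.** *Under (A1) and (A2), sorting by decreasing attractiveness earns at least $\mathrm{OPT}/K$. On some instances it earns only $O(\log K/K)\cdot\mathrm{OPT}$.*

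Our first theorem shows that this weak guarantee is nearly the best that polynomial time allows.

**Theorem 1.** *Assume ETH and fix $\varepsilon\in(0,1)$. No algorithm with running time $K^{o(\log K/\log\log K)}$ times a polynomial in the input length always returns a list with $V(S)\ge\mathrm{OPT}/K^{1-\varepsilon}$. This holds even when (A1) and (A2) are satisfied, $m=K$, attractiveness takes three values, and the weights take four values.*

*Proof (sketch).* We turn a formula of size $n$ into $H\approx\sqrt{n/\log n}$ knapsack constraints. Each constraint gets a chain of attractive items, whose offsets within successive blocks of positions record its remaining capacity. The $H$ chains are interleaved, so each gap in the list is bridged by all of them together. A slightly flawed item weakens the bridges over it, and every chain must give up capacity to compensate. Placing a flawed item thus amounts to selecting a knapsack item. A violated constraint raises the local probability of leaving from about $\rho^{4H+1}$ to about $\rho^{4H}$, where $\rho=1/\mathrm{poly}(n)$. Repeating the construction amplifies this difference, and a long tail rewards the lists that keep the user to the end. The total length is $2^{O(\sqrt{n\log n})}$. ∎

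The algorithm rests on two structural properties of the UBM. The first is that the number of clicks has polylogarithmic total influence, which justifies rounding the items.

**Lemma 3.** *Under (A2), for every $\gamma\in[0,1]^K$,*
$$\sum_{k=1}^K\gamma_k(1-\gamma_k)\frac{\partial V}{\partial\gamma_k}\le4\Lambda^2\,V(\gamma).$$

The second is that polylogarithmically many states suffice to describe the user.

**Lemma 4.** *Under (A2), for every $\gamma\in[0,1]^K$ there is a forgetting rule of width at most $W$ under which the expected number of clicks is at least $(1-\varepsilon/4)V(\gamma)$.*

**Theorem 2.** *Under (A2), UBM-Plan returns a list with $V(S)\ge(1-\varepsilon)\mathrm{OPT}$. Its running time is $K^{O(\log^4K/\varepsilon)}$ times a polynomial in the input length.*

*Proof (sketch).* By Lemma 1, the reward of every path is a lower bound on the value of its list. By Lemmas 3 and 4, some path nearly attains the optimum. The forgetting rule in Lemma 4 depends on the unknown optimal list, but the dynamic program searches over both together. ∎

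**Corollary 1.** *(a) Under (A2), UBM-PlanUCB satisfies*
$$R_{1-\varepsilon}(T)\le2\alpha K\sqrt{2TKd\ln(1+T/d)}+1.$$
*(b) Assume randomized ETH, fix $\varepsilon,\zeta\in(0,1)$, and let $c=K^{-(1-\varepsilon)}$. No learner running in time polynomial in $T$ and the input length guarantees $R_c(T)\le\mathrm{poly}(K,m,d)\,T^{1-\zeta}$. This holds under (A1) and (A2), even with $d=1$.*

## 6 Conclusion

We have determined the approximability of total clicks in the User Browsing Model. Under ETH, polynomial time cannot improve the exponent in the ratio $K$ of sorting, while quasi-polynomial time gives $1+\varepsilon$. The obstacle to extending the guarantee of UBM-LinUCB from $CTR_{set}$ to $CTR_{sum}$ is therefore computational.

These are worst-case statements about long lists, and we do not propose UBM-Plan as a practical method. The hard instances use weights near both $0$ and $1$. If all weights lie in $[w_{\min},w_{\max}]$, any order of the top $K$ items earns a fraction $w_{\min}/w_{\max}$ of the optimum, so there is no conflict with the experiments of [9]. We leave open the exact power of $\log K$ in the running time, and the case in which $w_{k,j}$ depends only on $k-j$.

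## A Supplement

Notation is local to each subsection, except that A.5 and A.6 use the notation of A.4.

### A.1 Proof of Lemma 1

Suppose that just before position $k$ the modified state is at most the original state. By (A2), the modified click threshold is at most the original one. A modified click is therefore also an original click, and the states remain ordered after position $k$. Induction gives the first claim.

The processes for $\gamma$ and $\gamma'$ agree unless some $k$ satisfies $w_{k,J_{k-1}}\gamma'_k<U_k\le w_{k,J_{k-1}}\gamma_k$, where $J$ is the state under $\gamma'$. When they disagree, their click counts differ by at most $K$. A union bound over $k$ gives the inequality. ∎

### A.2 Proof of Lemma 2

Let $F(S)=1-\prod_k(1-w_{k,0}\gamma_k)$ be the probability of at least one click. Lemma 1 of [9] states that the sorted list maximizes $F$ when $w_{k,0}$ is nonincreasing in $k$. Since $F\le V\le KF$, the first claim follows.

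For the second, take $K$ large and $s=\lceil\log_2K\rceil$. Let $w_{k,j}=1$ if $k\le s+1$, or $k=j+1$, or $j\ge2s$, and let $w_{k,j}=0$ otherwise. Both (A1) and (A2) hold. Take $s$ items of attractiveness $1$ and $K-s$ items of attractiveness $1/2$. The sorted list earns at most $s+1+K2^{-s}\le s+2$. Putting the best items at positions $s+1,\dots,2s$ makes the user examine every position, which earns at least $K/2$. ∎

### A.3 Proof of Theorem 1

**Step 1: from a formula to knapsack constraints.** Given a 3-CNF formula, add two slack variables for each clause. Let $n$ be the resulting number of variables, which we may assume is large. Introduce an unknown in $\{0,1\}$ for each of the $2n$ literals, and call the unknowns $z_1,\dots,z_{2n}$.

For each variable, require its two literals to sum to $1$. For each clause, require its literals and its two slack variables to sum to $3$. These at most $2n$ equations are solvable exactly when the formula is satisfiable. Every solution has $\sum_\ell z_\ell=n$.

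Let $h=\lceil\sqrt{n/\log_2n}\rceil$ and $N=8^{\lceil2n/h\rceil}$. Divide the equations into $h$ groups of size at most $\lceil 2n/h\rceil$. Each side of an equation is at most $5$, so the equations in a group can be written as the base-$8$ digits of one equivalent equation $\sum_\ell c_\ell z_\ell=c_0$, with $0\le c_\ell<N$ for $0\le \ell\le 2n$. Replace this equation by
$$\sum_\ell c_\ell z_\ell\le c_0,\qquad\sum_\ell(N-c_\ell)z_\ell\le nN-c_0 .$$
If both hold and $\sum_\ell z_\ell\ge n$, adding them shows that both are equalities.

We obtain $H=2h$ inequalities with nonnegative integer data,
$$\sum_{\ell=1}^{2n}a_{r,\ell}z_\ell\le b_r\qquad(r=1,\dots,H),\tag{1}$$
where $b_r\le nN$. If the formula is satisfiable, (1) has a binary solution with exactly $n$ ones. Otherwise, every binary solution has at most $n-1$ ones.

**Step 2: the instance.** Put $M=(2n+1)(H+1)$. Let $\rho$ be the power of two with $32M^5\le1/\rho<64M^5$, and set
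$$C=\big\lfloor\rho^{-4H-1}/(4M)\big\rfloor,\qquad B=CM .$$
Note that $C\ge\rho^{-4H-1}/(8M)\ge4M^3$.

*Positions.* A *layer* consists of $H+1$ consecutive *blocks* of positions. For $r\le H$, its $r$-th block is *register* $r$, whose positions are labelled $0,\dots,b_r$ in display order. Its last block is a *switch*, which has one position.

A *copy* consists of $2n+1$ consecutive layers, hence $M$ blocks. The *core* consists of $C$ consecutive copies. Number its blocks $1,\dots,B$, and regard the initial state $0$ as a switch with block number $0$. The last layer of the core is the *gate*.

Let $L$ be the number of core positions. Append a *tail* so that the total length is
$$K=(64L^2)^{\lceil2/\varepsilon\rceil}.$$
Since $B\le L\le B(nN+1)$, we have $\log K=\Theta(\sqrt{n\log n})$ for fixed $\varepsilon$.

*Weights.* Set $w_{k,j}=1-\rho^{\omega(k,j)}$, with $\omega\in\{0,1,2,4\}$ defined as follows. If $j$ lies in the gate or the tail, then $\omega(k,j)=4$.

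Otherwise $j$ lies in a block $i\le B-H-1$. Let $\omega(k,j)=4$ if $k$ lies in blocks $i,\dots,i+H$, and let $\omega(k,j)=0$ if $k$ lies after block $i+H+1$. For $k$ in block $i+H+1$, let
$$\omega(k,j)=\begin{cases}1&\text{if block $i$ is a switch},\\ 2&\text{if it is a register in layer $2n+1$ of its copy},\\ \mathbf 1[y\le x]+\mathbf 1[y\le x-a_{r,\ell}]&\text{if it is register $r$ in layer $\ell\le2n$},\end{cases}$$
where $x$ and $y$ are the labels of $j$ and $k$. These values lie between $0$ and $4$, are nonincreasing in $y$, and are nondecreasing in $x$. Hence (A1) and (A2) hold.

*Items.* Let $\xi$ be the power of two in $(1/(4L),1/(2L)]$. There are three kinds of items, each with a *grade* used in the analysis.

| Kind | Number | Attractiveness | Grade |
|---|---|---|---|
| perfect | $C(M-n-1)$ | $1$ | $4$ |
| flawed | $C(n+1)$ | $1-\rho^3$ | $3$ |
| filler | $K-B$ | $\xi$ | $0$ |

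The $B$ perfect and flawed items are called *good*. If position $k$ holds a good item of grade $g_k$, then
$$\rho^{\min(\omega(k,j),g_k)}\le1-w_{k,j}\gamma_k\le2\rho^{\min(\omega(k,j),g_k)}.\tag{2}$$
The left inequality is an equality for a perfect item.

**Step 3: a satisfiable formula gives $\mathrm{OPT}\ge K/(32L)$.** Let $z$ solve (1) with $n$ ones. Fill each copy in the same way.

- In register $r$ of layer $\ell$, put a perfect item at label $b_r-\sum_{\ell'<\ell}a_{r,\ell'}z_{\ell'}$.
- In the switch of layer $\ell$, put a flawed item if $\ell=2n+1$ or $z_\ell=1$, and a perfect item otherwise.

This uses all the good items. Put fillers everywhere else. Let $j_i$ be the position of the good item in block $i$, with $j_0=0$. We claim that for $0\le i\le B-H-1$,
$$\prod_{i'=i+1}^{i+H+1}\big(1-w_{j_{i'},j_i}\gamma_{j_{i'}}\big)\le2\rho^{4H+1}.\tag{3}$$
At most one item in the product is flawed, so by (2) it suffices to add the exponents.

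If block $i$ is a switch, they sum to $4H+1$. If it is a register and the next switch holds a perfect item, the first $H$ exponents sum to $4H$ and the last is at least $1$. If it is a register and the next switch holds a flawed item, the first $H$ sum to $4H-1$ and the last is $2$. This proves (3).

We have $2B\rho^{4H+1}\le1/2$. So with probability at least $1/2$, every such $i$ has an $i'>i$ with $U_{j_{i'}}\le w_{j_{i'},j_i}\gamma_{j_{i'}}$.

On this event the user clicks in the gate. To see this, let $J$ be her last click before the gate, or $0$ if there is none. Take the largest $i$ with $j_i\le J$, and the corresponding $i'$. Then $j_{i'}>J$, so her state on reaching $j_{i'}$ is at least $j_i$. By (A2) she clicks $j_{i'}$, which must therefore lie in the gate.

The event depends only on the core variables. Given it, each tail position is clicked with probability $(1-\rho^4)\xi\ge1/(8L)$. The tail has at least $K/2$ positions, so $V\ge K/(32L)$.

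**Step 4: an unsatisfiable formula gives $\mathrm{OPT}\le2L$.** Fix any list, and let $g_k$ be the grade at position $k$. For $j$ before the gate, define
$$\psi(j)=\sum_{k>j}\min(\omega(k,j),g_k).$$
Let $n_i$ be the number of good items in block $i$. For each *index* $i\in\{0,\dots,B-H-1\}$, put $t_i=n_{i+1}+\dots+n_{i+H+1}$. Call $i$ *weak* if some $j$ in block $i$ has $\psi(j)\le4H$. Call $i$ *tight* if it is not weak and $t_i=H+1$. Let $u$ be the number of weak indices. We will show that $u$ is large.

*Few weak indices imply few non-tight indices.* If $i$ is not weak and $j$ is the last position of block $i$, then
$$4H+1\le\psi(j)\le4t_i-2n_{i+H+1}.\tag{4}$$
So $t_i\ge H+1$. Each good item is counted in at most $H+1$ of the $t_i$, which gives $\sum_it_i\le(H+1)B$. There are $B-H$ indices, so at most $(H+1)(H+u)$ of them are neither weak nor tight. Therefore
$$\#\{\text{non-tight indices}\}\le u+(H+1)(H+u)\le M(u+M).\tag{5}$$

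*Tight indices encode a solution of (1).* Call a copy other than the first *regular* if every index $i$ for which block $i+H+1$ lies in that copy is tight. These sets of indices are disjoint for different copies.

Consider a regular copy. By (4), each of its blocks has at most one good item. The switch preceding each layer is tight, so each layer has $H+1$ good items. Hence every block has exactly one.

At the switch preceding a layer, $\psi$ equals $1$ plus the sum of the grades of that layer's $H$ register items. Since $\psi\ge4H+1$, all these items are perfect.

Let $x_{r,\ell}$ be the label of the good item in register $r$ of layer $\ell$. For $\ell\le2n$, let $z_\ell=1$ if the switch of layer $\ell$ holds a flawed item, and $z_\ell=0$ otherwise. At the position labelled $x_{r,\ell}$,
$$\psi=4H-z_\ell+\mathbf 1[x_{r,\ell+1}\le x_{r,\ell}]+\mathbf 1[x_{r,\ell+1}\le x_{r,\ell}-a_{r,\ell}].$$
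This is at least $4H+1$, so $x_{r,\ell+1}\le x_{r,\ell}-a_{r,\ell}z_\ell$. The labels lie in $[0,b_r]$, and summing over $\ell$ shows that $z$ solves (1). Thus $z$ has at most $n-1$ ones. Allowing for its last switch, the copy has at most $n$ flawed items, and hence at least $M-n$ perfect ones.

*Counting.* There are only $C(M-n-1)$ perfect items, so at most $C-C/M$ copies are regular. Apart from the first copy, at least $C/M-1$ are not regular, and each supplies a different non-tight index. By (5) and $C\ge4M^3$,
$$u\ge C/M^2-1/M-M\ge C/(2M^2).$$

*Weak indices make the user leave.* For each weak index $i$, choose $j$ in block $i$ with $\psi(j)\le4H$. Let $E_i$ be the event that $U_k>w_{k,j}\gamma_k$ for all $k>j$. Since $J_j\le j$, (A2) implies that on $E_i$ there is no click after $j$.

The event $E_i$ depends only on the variables in blocks $i,\dots,i+H+1$. By (2),
$$\Pr(E_i)\ge\rho^{\psi(j)}(1-\xi)^L\ge\rho^{4H}/2 .$$
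Some residue class modulo $H+2$ contains at least $C/(2M^3)$ weak indices, and their events are independent. The probability of any click in the tail is therefore at most
$$\exp\Big(-\frac{C\rho^{4H}}{4M^3}\Big)\le\exp\Big(-\frac1{32M^4\rho}\Big)\le e^{-M}\le\frac1K$$
for large $n$. Hence $V\le L+1\le2L$.

**Step 5: conclusion.** The ratio between the bounds in Steps 3 and 4 is $K/(64L^2)\ge K^{1-\varepsilon/2}$. An algorithm as in the theorem would return a list with $V>2L$ exactly when the formula is satisfiable.

All numbers in the instance have $O(\log K)$ bits, so constructing it and evaluating a list take time $\mathrm{poly}(K)$. Since $\log^2K/\log\log K=\Theta(n)$, we would decide satisfiability in time $2^{o(n)}$, contradicting ETH. ∎

### A.4 A decomposition of $V$

For $1\le r<s\le K$, put
$$P_{r,s}=\Pr(J_{s-1}\ge r),\qquad c_{r,s}=\gamma_s(w_{s,r}-w_{s,r-1}).$$
By (A2), $c_{r,s}\ge0$, and $\sum c_{r,s}\le K$. Telescoping $w_{s,J_{s-1}}$ gives
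$$V=\sum_s\gamma_sw_{s,0}+\sum_{r<s}c_{r,s}P_{r,s}.\tag{6}$$
We read $x\ln(y/x)$ as $0$ when $x=0$. The inequality $x\ln(V/x)\le x\ln K+V/K$ then yields
$$\sum_{r<s}c_{r,s}P_{r,s}\ln(V/P_{r,s})\le\Lambda V.\tag{7}$$

Now fix $r<s$, write $P=P_{r,s}$, and call the event $J_{s-1}\ge r$ *success*. For $j\le t<s$, let $f_t(j)$ be the probability of success when the process is restarted in state $j$ after position $t$. Put
$$G_t=f_t(t),\qquad G_s=1,\qquad Z_t=\Pr(J_{s-1}>t).$$

By Lemma 1, $f_t$ is nondecreasing. For $t\le s-2$, $G_t$ is an average of values of $f_{t+1}$, so $G_t\le G_{t+1}$. Thus
$$P=G_0\le G_1\le\dots\le G_s,\qquad V\ge Z_0\ge\dots\ge Z_{r-1}=P .$$
Conditioning on the first click after $t$, and then averaging over $J_t$, gives
$$f_t(j)\ge G_{t+1}\Pr\big(\text{a click in }(t,s)\mid J_t=j\big),\qquad P\ge G_{t+1}Z_t.\tag{8}$$

### A.5 Proof of Lemma 3

Let $\mathcal D=\sum_k\gamma_k(1-\gamma_k)\,\partial/\partial\gamma_k$. We first bound $\mathcal DP$. Write
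$$p_{k,j}=w_{k,j}\gamma_k,\qquad\pi_j(k)=\prod_{i=j+1}^k(1-p_{i,j}),\qquad q_j=\pi_j(s-1).$$
Let $u_j$ be the probability of a click at $j$, with $u_0=1$. The probability $P$ depends only on the $\gamma_k$ with $k<s$, and for these
$$\frac{\partial P}{\partial\gamma_k}=\sum_{j<k}u_j\,\pi_j(k-1)\,w_{k,j}\,\big(G_k-f_k(j)\big).$$
All terms are nonnegative, and those with $j\ge r$ vanish. Since $\gamma_k(1-\gamma_k)w_{k,j}\le p_{k,j}(1-p_{k,j})$,
$$\mathcal DP\le\sum_{j<r}u_j\sum_{k=j+1}^{s-1}p_{k,j}\,\pi_j(k)\Big[(G_k-G_j)+\big(G_j-f_k(j)\big)\Big].$$

We bound the two differences separately. From a state $j<r$, success requires another click, so $G_j=\sum_kp_{k,j}\pi_j(k-1)G_k$. As $G_k\ge G_j$, the first difference contributes to the inner sum at most
$$\sum_kp_{k,j}\pi_j(k-1)(G_k-G_j)=G_j-(1-q_j)G_j=q_jG_j .$$
By (8), $\pi_j(k)f_k(j)\ge G_j(\pi_j(k)-q_j)$. The second difference therefore contributes at most
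$$q_jG_j\sum_kp_{k,j}\le G_j\,q_j\ln(1/q_j).$$
Together,
$$\mathcal DP\le\sum_{j<r}u_jG_j\,q_j\ln(e/q_j).\tag{9}$$

We have $u_jG_j\le P$, so the right side vanishes if $P=0$. Suppose $P>0$. The term $j=0$ is at most $P$. For $1\le j<r$, use the tangent bound $q\ln(e/q)\le q\ln K+1/K$, the identity $u_jq_j=Z_{j-1}-Z_j$, and the bound $G_j\le P/Z_{j-1}$ from (8). Then (9) gives
$$\mathcal DP\le2P+P\ln K\sum_{j=1}^{r-1}\frac{Z_{j-1}-Z_j}{Z_{j-1}}\le2P+P\ln K\,\ln(V/P).$$

Finally, apply $\mathcal D$ to (6). Differentiating the explicit factors $\gamma_s$ contributes at most $V$. By (7), differentiating the $P_{r,s}$ contributes at most $2V+\Lambda^2V$. The total is at most $4\Lambda^2V$. ∎

### A.6 Proof of Lemma 4

**Step 1: compressing one interval.** Let $I=(a,b]$ be an interval of positions, and let $\mu$ be a nonnegative measure on $I$. We construct a set $Q_I\subseteq I$ containing $a+1$, of size at most $3+(2/\delta)\log_2(K/\delta)$, with the following property. Let $\sigma_I(j)$ be the largest element of $Q_I$ that is at most $j$. Then every nondecreasing $f:I\to[0,1]$ satisfies
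$$\sum_{j\in I}\mu(j)\big[f(j)-f(\sigma_I(j))\big]\le\delta\min\Big\{\sum_{j\in I}\mu(j)f(j),\ \sum_{j\in I}\mu(j)\big[f(b)-f(j)\big]\Big\}+\frac{\delta\mu(I)}K.\tag{10}$$

If $\mu(I)=0$, take $Q_I=\{a+1\}$. Otherwise let $\tau=\delta\mu(I)/K$, and call the numbers $\tau(1+\delta)^i$, $i\ge0$, *grid points*. Put $\mu^-(j)=\sum_{a<i<j}\mu(i)$ and $\mu^+(j)=\mu(I)-\mu^-(j)$. Let $Q_I$ consist of $a+1$ and all $j\in I$ for which
$$(\mu^-(j),\mu^-(j+1)]\quad\text{or}\quad(\mu^+(j+1),\mu^+(j)]$$
contains a grid point. Each grid point up to $\mu(I)$ accounts for at most two elements. Since $\log_2(1+\delta)\ge\delta$, the size bound follows.

For $j\in I\setminus Q_I$, let $j^+$ be the next element of $Q_I\cup\{b+1\}$. Neither $(\mu^-(j),\mu^-(j^+)]$ nor $(\mu^+(j^+),\mu^+(j)]$ contains a grid point. An interval $(x,y]$ with $x\ge0$ and no grid point has length at most $\tau+\delta x$. Hence
$$\mu([j,j^+))\le\tau+\delta\min\{\mu^-(j),\mu^+(j)\}.$$

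Put $\Delta_j=f(j)-f(j-1)$ for $a+2\le j\le b$. The left side of (10) equals $\sum_{j\in I\setminus Q_I}\Delta_j\,\mu([j,j^+))$. Now (10) follows from
$$\sum_j\Delta_j\le1,\qquad\sum_j\Delta_j\mu^+(j)\le\sum_j\mu(j)f(j),\qquad\sum_j\Delta_j\mu^-(j)=\sum_j\mu(j)[f(b)-f(j)].$$

**Step 2: compressing disjoint intervals.** Take any family of disjoint intervals in $\{1,\dots,K\}$. For each $I=(a,b]$ in it, construct $\sigma_I$ from the measure $\mu_I(j)=\Pr(J_b=j)$ of the unmodified process. Extend $\sigma_I$ by the identity outside $I$, and apply it to the state after position $b$.

The resulting clicks follow a UBM with weights $w'_{k,j}=w_{k,\sigma_I(j)}$ for $j\in I$ and $k>b$, and $w'_{k,j}=w_{k,j}$ otherwise. These weights satisfy (A2), since each $\sigma_I$ is nondecreasing. We claim that the new value satisfies
$$V'\ge(1-4\Lambda\delta)V,\tag{11}$$
however many intervals there are.

Identity (6) holds for $V'$, with the same coefficients, if $P_{r,s}$ is replaced by the probability $P'_{r,s}$ that the modified state just before $s$ is at least $r$. Fix $r<s$ with $P=P_{r,s}>0$, since otherwise nothing can be lost.

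Turn on the maps one at a time, from the last interval to the first. Intervals with $b\ge s$ have no effect. When $\sigma_I$ is turned on for an interval with $b<s$, the process up to position $b$ is still unmodified. The loss in success probability is therefore the left side of (10), where $\mu=\mu_I$ and $f(j)$ is the probability of success from state $j$ after position $b$, with only the later maps applied.

The maps are nondecreasing and only lower the state. So the coupling of Lemma 1 shows that $f$ is nondecreasing and $f\le f_b$. In particular, the first term of the minimum in (10) is at most $P$. There are three cases.

- If $r\le a$, then $f=1$ on $I$ and there is no loss.
- If $r\in I$, we bound the minimum by $P$. This happens for at most one interval.
- If $b<r$, we also use the second term of the minimum, as follows.

A click at $k\in(b,s)$ puts the process in the largest state possible at that time, so its success probability becomes at least $f(b)$. Until such a click, the later maps do nothing. Hence, for $j\in I$,
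$$f(b)-f(j)\le G_b\Pr\big(\text{no click in }(b,s)\mid J_b=j\big).$$
Summing against $\mu_I$ and using (8), the second term is at most
$$G_b(Z_a-Z_b)\le P\,\frac{Z_a-Z_b}{Z_b}.$$
Since $\min\{1,x\}\le2\ln(1+x)$ for $x\ge0$, the minimum in (10) is at most $2P\ln(Z_a/Z_b)$. Over disjoint intervals with $b<r$, these bounds sum to at most $2P\ln(Z_0/Z_{r-1})\le2P\ln(V/P)$.

Also, $\mu_I(I)$ is the probability of a click in $I$, so $\sum_I\mu_I(I)\le V$. Altogether,
$$P_{r,s}-P'_{r,s}\le\delta\big[P_{r,s}+2P_{r,s}\ln(V/P_{r,s})+V/K\big].$$
Multiply by $c_{r,s}$ and sum. By (7), $V-V'\le\delta(2+2\Lambda)V$, which proves (11).

**Step 3: all scales.** Apply Step 2 to the dyadic intervals $(i2^\ell,(i+1)2^\ell]\subseteq\{1,\dots,K\}$, one length at a time, from the largest length to the smallest. Each application uses the weights produced by the previous one. There are at most $\Lambda$ lengths, so the total loss is at most $4\Lambda^2\delta V=\varepsilon V/4$.

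Let $I_0\subset\dots\subset I_p$ be the dyadic intervals that contain $j\ge1$ and end before $k$. Each $\sigma_I$ maps $I$ into itself, so the final weight of the pair $(k,j)$ is
$$w_{k,\ \sigma_{I_p}\circ\cdots\circ\,\sigma_{I_0}(j)}.$$
The same click process is obtained from the original weights by the following forgetting rule: after position $t$, apply $\sigma_I$ for every dyadic interval $I$ ending at $t$, shortest first.

The interval $(0,t]$ is the disjoint union of at most $\Lambda$ maximal dyadic intervals. After the maps at time $t$, the state is $0$ or lies in $Q_I$ for one of these intervals. The width is therefore at most $W$. ∎

### A.7 Proof of Theorem 2

By Lemma 1, keeping the top $K$ items loses nothing. If $v=0$, no list receives a click. If $\varepsilon<1/K$, then $K!\le K^{1/\varepsilon}$. So assume $v>0$ and $\varepsilon\ge1/K$.

Placing the best item at a position that maximizes $w_{k,0}$ shows, by (A2), that $\mathrm{OPT}\ge v$. For any vector in $[0,g]^K$, the probability of any click is at most $Kv$. Consequently,
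$$\mathbb E[w_{k,J_{k-1}}]\le v/g+Kv\le2Kv/g .$$

*Rounding the items.* Line 2 of the algorithm lowers each value by at most $\kappa$. By Lemma 1, it costs any list at most $2K^3\kappa v/g=\varepsilon v/4$.

Line 3 lowers each log-odds by some $\delta_k\in[0,\delta]$, and leaves zero values fixed. Interpolate linearly in the log-odds, with parameter $\lambda\in[0,1]$. The partial derivatives of $V$ are nonnegative, so Lemma 3 gives
$$\frac{dV}{d\lambda}=-\sum_k\delta_k\gamma_k(1-\gamma_k)\frac{\partial V}{\partial\gamma_k}\ge-4\Lambda^2\delta V=-\frac\varepsilon4V .$$
Thus an optimal list retains value at least $(1-\varepsilon/2)\mathrm{OPT}$ after both roundings.

*Every path gives a lower bound.* A path specifies a list and a forgetting rule, with each map extended by the identity where it is unspecified. By induction, $\nu$ is entrywise at most the law of the state under this rule and the rounded items. By Lemma 1, the reward of the path is at most the true value of its list. It also follows that $\nu(0)\le1$ and $\nu(j)\le Kv$ for $j\ge1$.

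*Some path is nearly optimal.* Follow an optimal list, together with the rule that Lemma 4 gives for its rounded vector. Every support has size at most $W$, so this path is in the graph. Its reward falls short of the value under the rule only by the future clicks of the mass discarded when $\nu$ is rounded.

In one step, mass at most $\eta$ is discarded at state $0$, from which the expected number of future clicks is at most $K^2v$. Mass at most $K\eta v$ is discarded elsewhere, with at most $K$ future clicks. The total shortfall is at most $2K^3\eta v\le\varepsilon v/4$. The reward is therefore at least
$$(1-\varepsilon/4)(1-\varepsilon/2)\mathrm{OPT}-\varepsilon v/4\ge(1-\varepsilon)\mathrm{OPT}.$$

*Running time.* After line 2, the nonzero odds lie in $[\kappa,2g]$ if $g\le1/2$, and in $[\kappa,1/\kappa]$ otherwise. In either case the ratio of the endpoints is at most $(16K^3/\varepsilon)^2$. So there are $O(\Lambda^3/\varepsilon)$ types, and $K^{O(\Lambda^3/\varepsilon)}$ choices of $\mathbf n$.

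Each entry of $\nu$ has at most $K/\eta+1=K^{O(1)}$ possible values. Hence there are $K^{O(W)}$ choices of $\nu$, and $K^{O(W)}$ arcs leaving each node. Since $W=O(\Lambda^4/\varepsilon)$, the graph has size $K^{O(\Lambda^4/\varepsilon)}$. It is acyclic and all its numbers have polynomial bit length, so a best path is found in the stated time. ∎

### A.8 Proof of Corollary 1

**(a)** This is the standard optimism argument. Order the observations by round and then by position. Each $y_{k,t}$ is determined by the past, and $r_{k,t}\in\{0,1\}$ has conditional mean $y_{k,t}^\top\theta^*$.

Theorem 2 of [1] applies to ridge regression with parameter $\lambda$, predictable features and conditionally $1$-sub-Gaussian noise. It states that with probability at least $1-\delta'$, for all $t$,
$$\|\theta_t-\theta^*\|_{A_t}\le\sqrt{\ln(\det A_t/\lambda^d)+2\ln(1/\delta')}+\sqrt\lambda\,\|\theta^*\|_2 .$$
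Take $\lambda=K$ and $\delta'=1/(KT)$. Since $\det A_t\le K^d(1+T/d)^d$ for $t\le T$, the right side is at most $\alpha$.

Suppose this bound holds at the start of round $t$. Then each optimistic value lies between $\gamma(a)$ and $\gamma(a)+2\alpha\|x_a\|_{A_{t-1}^{-1}}$. By Theorem 2 and Lemma 1, the optimistic value of $S_t$ is at least $(1-\varepsilon)\mathrm{OPT}_t$. Lemma 1 then gives
$$(1-\varepsilon)\mathrm{OPT}_t-V(S_t)\le2\alpha K\,\mathbb E_t\sum_k\|y_{k,t}\|_{A_{t-1}^{-1}},$$
where $\mathbb E_t$ averages over the clicks of round $t$. Rounds in which the confidence bound fails contribute at most $1$ to the expected regret in total.

Let $z_t=\sum_k\|y_{k,t}\|^2_{A_{t-1}^{-1}}$. Then $z_t\le1$ and $\det A_t\ge(1+z_t)\det A_{t-1}$. Hence $\sum_tz_t\le2d\ln(1+T/d)$. The Cauchy–Schwarz inequality over the $KT$ terms gives the claim.

**(b)** Present the instance of A.3 in every round, with $d=1$, $\theta^*=1$ and $x_a=\gamma(a)$. Its probabilities are dyadic, so the clicks can be simulated exactly. Choose $T=\mathrm{poly}(K)$ large enough that the assumed regret bound is at most $T$.

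If the formula is satisfiable, the expected average value of the displayed lists is at least
$$\mathrm{OPT}/K^{1-\varepsilon}-1\ge2LK^{\varepsilon/2}-1\ge2L+1 .$$
Since $V\le K$, with probability at least $1/K$ some displayed list has $V>2L$. If the formula is unsatisfiable, no such list exists.

Run the learner $2K$ times independently and evaluate every displayed list exactly. This decides satisfiability with one-sided error at most $e^{-2}$, in time $\mathrm{poly}(K)=2^{o(n)}$, contradicting randomized ETH. ∎
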